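# Multi-Robot Motion Planning with Finite Sampling and No Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several planners for multi-robot motion planning (MRMP) search a *tensor roadmap*, the product of roadmaps built for the individual robots. Dayan, Solovey, Pavone and Halperin showed that, in fixed dimension $d$, with $O(\delta^{-d}\varepsilon^{-d})$ samples per robot this graph contains a solution at most $1+\varepsilon$ times as long as the best solution of clearance $\delta$. We show that, for any number of translating robots, the stretch can be removed if the samples of each robot may depend on its own start and goal. No knowledge of the obstacles or the other robots is needed. We attain $\varepsilon=0$ with $O(\delta^{-9/4})$ samples for $d=2$, with $O(\delta^{-7/2}\log(1/\delta))$ for $d=3$, and with $O(\delta^{1-3d/2})$ for $d\ge4$. In the worst case over robot shapes and free spaces, the first bound is tight and the second is tight up to the logarithm. For samples that are fixed in advance, as in the earlier work, we reduce the count to $O(\delta^{-d}\varepsilon^{-(d-1)/2})$ for $0<\varepsilon\le1$, and show that this is tight already for three ball-shaped robots. The lower bounds hold for small $\delta$ and every connection radius.

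## I. Introduction

Robots that share a workspace must reach their goals without hitting obstacles or one another, preferably along short routes. A common approach builds a probabilistic roadmap (PRM) [4] for each robot and searches the tensor product of these graphs. With $N$ samples for each of $R$ robots, the product has about $N^R$ vertices. It is therefore important to know how small $N$ can be for a given guarantee on solution quality.

In this work we answer this question, up to factors depending on the dimension, for samples chosen in advance. We also show that much smaller sets suffice once each robot knows its start and goal, and that their size stays bounded as the stretch tends to zero.

**Related work.** The tensor roadmap (TR) underlies planners such as dRRT\* [5] and M\* [6], and its asymptotic optimality was established in [5]. Tsao, Solovey and Pavone [2] introduced $(\varepsilon,\delta)$-completeness, a finite-sample guarantee for one robot. They showed that $O(\delta^{-d}\varepsilon^{-d})$ samples suffice and that $\Omega(\delta^{-d})$ are necessary. The work closest to ours is that of Dayan et al. [1], who introduced the staggered grid and extended the upper bound to MRMP. Panasoff and Solovey [3] obtained smaller single-robot sets from the lattice $A_d^*$. All three constructions cover space by balls of radius $O(\varepsilon\delta)$, which forces the order $\delta^{-d}\varepsilon^{-d}$. Approximation algorithms for square robots among polygons [7, 8] use an explicit description of the obstacles, which we do not assume.

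We borrow several ideas from other areas.

- In convex domains, the stretch of a neighborhood graph is known to be quadratic in the covering radius [9].
- Le and Solomon [10] place Steiner points at spacing $\sqrt\varepsilon$ on separating hyperplanes, and obtain spanners with the exponent $(d-1)/2$. Our portal grid uses this placement. Inequality (1) below is of the kind used to analyze $\Theta$-graphs [11].
- Our second construction uses taut strings, familiar from statistics [12], and dyadic chains of segments, as in beamlets [13].
- Segments between integer points pass through few points at rational abscissae. This is the mechanism of Wolff's example of small Furstenberg sets [14]. The planar case of Lemma 4 is essentially due to Kruyswijk and Meijer [15].

**Contribution.** We consider identical robots translating in $[0,1]^d$, with $d\ge2$, and we use the connection radius of [1]. A sample set is *fixed* if it depends only on $d,\varepsilon,\delta$. It is *query-aware* if it may also depend on the start and goal of its robot. The table gives our bounds on the number of samples per robot, for $\varepsilon\le1$ and small $\delta$, up to factors depending on $d$.

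| Sample sets | Sufficient | Necessary |
|---|---|---|
| Fixed, $\varepsilon>0$ | $\delta^{-d}\varepsilon^{-(d-1)/2}$ | $\delta^{-d}\varepsilon^{-(d-1)/2}$ |
| Query-aware, $d=2$ | $\delta^{-2}(\varepsilon+\delta)^{-1/4}$ | $\delta^{-2}(\varepsilon+\delta)^{-1/4}$ |
| Query-aware, $d=3$ | $\delta^{-3}(\varepsilon+\delta)^{-1/2}\log\frac{2}{\varepsilon+\delta}$ | $\delta^{-3}(\varepsilon+\delta)^{-1/2}$ |
| Query-aware, $d\ge4$ | $\delta^{-d}(\varepsilon+\delta)^{-(d-2)/2}$ | $\delta^{-d}(\varepsilon+\delta)^{-(d-1)/4}$ |

The first row improves the main theorem of [1] in its own model. The other rows include $\varepsilon=0$, where the TR contains a solution no longer than the best one of clearance $\delta$. The upper bounds hold for every number and shape of robots. The lower bounds hold for all connection radii, with TR edges traversed by straight-line motion. The first uses three balls, and the others use two robots of a specially designed, disconnected shape.

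Section II constructs the sample sets and shows how they approximate a single trajectory. Section III derives the sufficient conditions for MRMP and proves the lower bounds. Section IV lists open questions.

## II. Sample sets for a single robot

We first recall the single-robot setting and define the kind of approximation that coordination will require. We then present two sample sets that provide it. Throughout, $0<\delta<1/2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

### A. Basics of single-robot motion planning

The free space $\mathcal C^f$ is an arbitrary subset of $[0,1]^d$, and all other points of $\mathbb R^d$ are forbidden. A trajectory is a continuous map $\sigma:[0,1]\to\mathbb R^d$ of finite length $\|\sigma\|$, from a start $x^s$ to a goal $x^g$. It is *$\delta$-clear* if the closed ball $B_\delta(\sigma(\tau))$ lies in $\mathcal C^f$ for all $\tau$. Such a trajectory stays in $A_\delta=[\delta,1-\delta]^d$.

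### B. Roadmaps and shadows

For a finite set $\mathcal X$ and a radius $r$, the vertices of the PRM graph are the free points of $\mathcal X\cup\{x^s,x^g\}$. Two vertices are adjacent if the segment between them is free and has length at most $r$.

A robot in a TR can wait only at vertices. We therefore need paths that offer a nearby waiting place at every moment of a reference trajectory.

**Definition 1 (Shadow).** A *$\delta$-shadow* of $\sigma$ in $\mathcal X$ is a sequence $x^s=z_0,z_1,\dots,z_\ell=x^g$ in $\mathcal X\cup\{x^s,x^g\}$, with times $0=\tau_0\le\dots\le\tau_\ell=1$, such that
$$\|z_k-\sigma(\tau)\|\le\delta/2\qquad\text{for }0\le k<\ell\text{ and }\tau\in[\tau_k,\tau_{k+1}].$$
Its *steps* are the segments $z_{k-1}z_k$, and its length is the sum of their lengths.

The $k$th step lies in $B_{\delta/2}(\sigma(\tau_k))$. Hence, if $\sigma$ is $\delta$-clear and no step is longer than $r$, the shadow is a path in the PRM graph.

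### C. Sampling via portal grids and Farey grids

Our first sample set is dense on a sparse family of hyperplanes and empty elsewhere.

**Definition 2 (Portal grid).** Let $G_n$ be the set of midpoints of the $n$ equal subintervals of $[\delta,1-\delta]$. For $0<\varepsilon\le1$ put
$$n_0=\left\lceil\frac{7(1-2\delta)\sqrt d}{\delta}\right\rceil,\qquad n_1=\left\lceil\frac{3(1-2\delta)\sqrt d}{\delta\sqrt\varepsilon}\right\rceil .$$
The portal grid is $\mathcal P_{\varepsilon,\delta}=\bigcup_{j=1}^d G_{n_1}^{\,j-1}\times G_{n_0}\times G_{n_1}^{\,d-j}$.

Since $n_0\le7\sqrt d/\delta$ and $n_1\le3\sqrt d/(\delta\sqrt\varepsilon)$, we have
$$|\mathcal P_{\varepsilon,\delta}|\le 3d\,(3\sqrt d/\delta)^d\,\varepsilon^{-(d-1)/2}.$$

Our analysis also applies to covers. A set is a *$\beta$-cover* of $A_\delta$ if every point of $A_\delta$ is within distance $\beta$ of it. Define
$$\omega'=\frac1{2\varepsilon+3}\sqrt{\frac{\varepsilon(\varepsilon+1)(\varepsilon+2)}{\varepsilon+3}}.$$

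**Theorem 1 (Shadows in fixed sets).** Suppose that either $0<\varepsilon\le1$ and $\mathcal X=\mathcal P_{\varepsilon,\delta}$, or $\varepsilon>0$ and $\mathcal X\subset A_\delta$ is a finite $\omega'\delta$-cover of $A_\delta$. Then every trajectory $\sigma$ in $A_\delta$ has a $\delta$-shadow in $\mathcal X$ of length at most $(1+\varepsilon)\|\sigma\|$, with steps no longer than $\delta(\varepsilon+1)/(\varepsilon+2)$.

The second sample set places waiting points exactly on long segments, in such a way that many segments share each point.

Let $m$ be a power of two. In each interval $[(k-1)/m,k/m]$, $1\le k\le m$, choose a fraction of least denominator. Let $\Phi_m$ consist of these fractions together with $0$ and $1$, all in lowest terms. A *frame* is a Cartesian coordinate system $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ together with a *unit* $\eta>0$. Its *layer $m$* is the set
$$\left\{\left(\eta m\Big(k+\frac pq\Big),\ \frac{\eta}{q}\,j\right):\ k\in\mathbb Z,\ \frac pq\in\Phi_m,\ j\in\mathbb Z^{d-1}\right\}.$$
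In particular, layer $1$ is $\eta\mathbb Z^d$.

A *link of level $m$* is a segment from $\eta(mk,j)$ to $\eta(m(k+1),j')$, where $k\in\mathbb Z$ and $j,j'\in\mathbb Z^{d-1}$. For $p/q\in\Phi_m$, the point a fraction $p/q$ of the way along the link belongs to layer $m$. Thus layer $m$ contains both ends of the link, and divides it into parts of $x$-extent at most $2\eta$.

**Definition 3 (Farey grid).** Let $c=c(d)\in(0,1)$ be a small constant, which is fixed in Section II-E, and let $0\le\varepsilon\le1$. Let $h$ be the largest power of $1/4$ with $h\le c\delta$. Let $M$ be the least power of two with $M^{-2}\le c\varepsilon$, and $M=\infty$ if $\varepsilon=0$. Put $\mu=\min\{M,h^{-1/2}\}$. The Farey grid $\mathcal F_{\varepsilon,\delta}(x^s,x^g)$ consists of the following points, restricted to $[0,1]^d$.

1. *Fixed part.* For each coordinate axis, use the frame with origin $0$ and unit $h$ in which $x$ is that coordinate and $y$ lists the others. Take all layers $m\le\mu$.
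2. *Query part,* present only if $L=\|x^g-x^s\|>h$. Let $n$ be the power of two with $h/2<L/n\le h$. Use a frame with unit $L/n$ in which $x^s=(0,0)$ and $x^g=(L,0)$. From each layer $m\le\min\{M,n\}$, take the points with $0\le x\le L$ and $\|y\|\le4\sqrt d/(hm^2)$.

**Theorem 2 (Shadows in the Farey grid).** Let $0\le\varepsilon\le1$. Every trajectory $\sigma$ in $A_\delta$ from $x^s$ to $x^g$ has a $\delta$-shadow in $\mathcal F_{\varepsilon,\delta}(x^s,x^g)$ of length at most $(1+\varepsilon)\|\sigma\|$, with steps no longer than $\delta/2$. Moreover,
$$|\mathcal F_{\varepsilon,\delta}(x^s,x^g)|=\begin{cases}O\big(\delta^{-2}(\varepsilon+\delta)^{-1/4}\big),&d=2,\\ O\big(\delta^{-3}(\varepsilon+\delta)^{-1/2}\log\frac2{\varepsilon+\delta}\big),&d=3,\\ O\big(\delta^{-d}(\varepsilon+\delta)^{-(d-2)/2}\big),&d\ge4.\end{cases}$$

### D. Proof of Theorem 1

Write $t=1+\varepsilon$ and $\Delta=\delta/2$. The shadow waits until the trajectory is at distance $\Delta$, and then moves to a sample that reduces this distance efficiently. The next lemma supplies that sample.

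**Lemma 3.** Let $\mathcal X$ be as in Theorem 1, and let $y,z\in A_\delta$ with $\|z-y\|=\Delta$. Then there is $x\in\mathcal X$, $x\ne z$, such that
$$\|x-z\|+t\|x-y\|\le t\Delta.\tag{1}$$

*Proof.* For $0<\lambda<1$ put
$$w_\lambda=(1-\lambda)z+\lambda y,\qquad \psi(\lambda)=\frac{(t^2-1)\lambda^2(1-\lambda)}{\lambda+t^2(1-\lambda)}.$$
It suffices to find $\lambda$ and $x\in\mathcal X$ with $\|x-w_\lambda\|^2\le\psi(\lambda)\Delta^2$. Indeed, $x\neq z$ then follows from $\psi(\lambda)<\lambda^2$. Furthermore,
$$(1-\lambda)\|x-z\|^2+\lambda\|x-y\|^2=\lambda(1-\lambda)\Delta^2+\|x-w_\lambda\|^2\le\frac{t^2\Delta^2}{\frac1{1-\lambda}+\frac{t^2}\lambda},$$
and the Cauchy–Schwarz inequality gives (1).

For a cover, take $\lambda=2t/(2t+1)$. Then $w_\lambda\in A_\delta$ and $\psi(\lambda)\Delta^2=(\omega'\delta)^2$, so a suitable $x$ exists.

For the portal grid, consider $\lambda\in[1/2,4/5]$. In this range $\lambda^2(1-\lambda)\ge1/8$, so for $\varepsilon\le1$,
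$$\psi(\lambda)\ge\frac{t^2-1}{4(t^2+1)}\ge\frac\varepsilon9.$$
As $\lambda$ runs over the range, some coordinate of $w_\lambda$ sweeps an interval of length at least $0.3\Delta/\sqrt d>\delta/(7\sqrt d)$. For some $\lambda$ this coordinate therefore lies in $G_{n_0}$. Rounding the other coordinates to $G_{n_1}$ gives a sample within distance $\delta\sqrt\varepsilon/6=\Delta\sqrt\varepsilon/3$ of $w_\lambda$. ∎

We now build the shadow. Start with $z_0=x^s$ and $\tau_0=0$, and maintain the invariant $b_k:=\|z_k-\sigma(\tau_k)\|<\Delta$. If $\|z_k-\sigma(\tau)\|<\Delta$ for all $\tau\in[\tau_k,1]$, finish with $\ell=k+1$, $z_\ell=x^g$ and $\tau_\ell=1$. Otherwise let $\tau_{k+1}$ be the first later time at which this distance equals $\Delta$. Let $z_{k+1}$ be the sample given by Lemma 3 for $z=z_k$ and $y=\sigma(\tau_{k+1})$. Then
$$0<\|z_{k+1}-z_k\|\le t(\Delta-b_{k+1}),\tag{2}$$
which preserves the invariant.

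In each round but the last, $\sigma$ travels at least $\Delta-b_k$. By (2) and the finiteness of $\mathcal X$, these amounts are bounded away from zero, so the process ends. In the last round $\sigma$ travels at least $\|z_\ell-z_{\ell-1}\|-b_{\ell-1}$. Summing, and using $b_0=0$ and (2), we get
$$\|\sigma\|\ge\sum_{k=1}^{\ell-1}(\Delta-b_k)+\|z_\ell-z_{\ell-1}\|\ge\frac1t\sum_{k=1}^{\ell}\|z_k-z_{k-1}\|.$$

Finally, (1) and $\|x-y\|\ge\|x-z\|-\Delta$ give $\|x-z\|\le2t\Delta/(t+1)=\delta(\varepsilon+1)/(\varepsilon+2)$. The last step is shorter than $\Delta$, so it obeys the same bound. This proves Theorem 1. ∎

### E. Proof of Theorem 2

We first count the samples. We then pull the trajectory taut, which saves length in proportion to the remaining curvature, and show that this saving pays for rounding it to links.

Define $F(m)=\sqrt m$ for $d=2$, $F(m)=m\log_2(2m)$ for $d=3$, and $F(m)=m^{d-2}$ for $d\ge4$.

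**Lemma 4.** $\sum_{p/q\in\Phi_m}q^{d-1}=O(mF(m))$.

*Proof.* Let $q_k\le m$ be the least denominator in the $k$th interval. We claim that, for every integer $N\ge1$, at most $8m^2/N^2$ indices have $q_k>N$.

Such an interval lies in a gap between consecutive Farey fractions of order $N$. If their denominators are $b\le b'$, then the gap has length $1/(bb')$ and $b+b'>N$ [16, Theorems 28 and 30]. The gap thus contains fewer than $2m/(bN)$ of our intervals, and contains one only if $b<2m/N$. At most $2b$ gaps have an endpoint of denominator $b$. Summing over $b<2m/N$ proves the claim.

The indices with $q_k\le2\sqrt m$ contribute $O(m^{(d+1)/2})$ to the sum. Those with $N<q_k\le2N$ contribute $O(m^2N^{d-3})$. Summing over the powers of two $N\in[\sqrt m,m]$ completes the proof. ∎

Every layer in Definition 3 has $mh\le2\sqrt d$ and a unit in $(h/2,h]$. It therefore has $O(1/(mh))$ periods in the $x$-direction that meet the cube. By Lemma 4, for $\rho\ge h/\sqrt d$ it has $O(h^{-d}\rho^{d-1}F(m))$ points in the cube with $\|y\|\le\rho$.

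Taking $\rho=\sqrt d$, the layers $m\le\mu$ contribute $O(h^{-d}F(\mu))$ points in total. Higher layers occur only in the query part, and only if $\mu=h^{-1/2}$. For these $\rho=4\sqrt d\,(\mu/m)^2\ge h/\sqrt d$. Since $F(2m)\le2^{d-1}F(m)$, their bounds decrease geometrically and also sum to $O(h^{-d}F(\mu))$. Once $c$ is fixed, $h=\Theta(\delta)$ and $\mu=\Theta((\varepsilon+\delta)^{-1/2})$, which gives the stated size.

The *total curvature* of a polygonal curve is the sum of the angles between the directions of consecutive edges, ignoring edges of length zero.

**Lemma 5 (Pulling taut).** For every trajectory $\sigma$ there is a polygonal trajectory $P$ with the same endpoints such that $\|P(\tau)-\sigma(\tau)\|\le\delta/4$ for all $\tau$, and whose total curvature $\theta$ satisfies
$$\|P\|+\delta\theta/16\le\|\sigma\|.$$

*Proof.* Let $a=\delta/8$. Choose $0=t_0<\dots<t_N=1$ so that each arc $\sigma([t_{k-1},t_k])$ has diameter at most $a$, and put $y_k=\sigma(t_k)$. Consider
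$$\Psi(p,u)=\sum_{k=1}^N\langle u_k,p_k-p_{k-1}\rangle,$$
where $p_0=y_0$, $p_N=y_N$, $p_k\in B_a(y_k)$ and $\|u_k\|\le1$. This function is affine in each of $p$ and $u$, and both domains are compact and convex. By the minimax theorem it has a saddle point $(p,u)$, at which $p$ minimizes and $u$ maximizes.

Let $P$ interpolate linearly between the values $P(t_k)=p_k$. Then $\|P(\tau)-\sigma(\tau)\|\le2a$. Maximality of $u$ shows that $\Psi(p,u)=\|P\|$, and that $u_k$ is the direction of the $k$th edge whenever that edge has positive length. Minimality of $p$ and summation by parts give
$$\|P\|=\sum_{k=1}^N\langle u_k,y_k-y_{k-1}\rangle-a\sum_{k=1}^{N-1}\|u_{k+1}-u_k\|.$$
The first sum is at most $\|\sigma\|$. The second is at least $\theta/2$, by the triangle inequality and because the angle between two unit vectors is at most twice their distance. ∎

**Lemma 6 (Rounding to links).** Fix a frame with unit $\eta$ and a power of two $M'$. Let $Q$ be a polygonal curve of total curvature $\theta\le1$. Suppose that $Q$ is the graph of $f:[x_0,x_1]\to\mathbb R^{d-1}$, where $x_0<x_1$ are multiples of $\eta$ and $\|f'\|\le2\sqrt d$.

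Then there is a chain of links of level at most $M'$ whose vertices arise from points of $Q$, including both ends, by rounding $y$ to a nearest point of $\eta\mathbb Z^{d-1}$. It has the following properties.

(i) It is the graph of a function $\hat f$ with $\|\hat f'\|=O(1)$ and $\|\hat f-f\|=O(\eta)$.

(ii) Its length is at most $\|Q\|+O(\eta+\|Q\|/M'^2)$.

(iii) Suppose that $[x_0,x_1]=[0,n\eta]$ for a power of two $n\ge M'$, and that $f$ vanishes at both ends. Then its length is at most $\|Q\|+O(\eta\theta+\|Q\|/M'^2)$. If $M'=n$, the term $\|Q\|/M'^2$ can be omitted.

*Proof.* For a power of two $m$, call $[km\eta,(k+1)m\eta]$ a dyadic interval of level $m$. Partition $[x_0,x_1]$ into maximal dyadic intervals of level at most $M'$, called *roots*. There are at most two roots of each level below $M'$.

Let $\theta(I)$ be the sum of the angles of $Q$ over the interior of $I$. Since the slopes are bounded, the variation of $f'$ there is $O(\theta(I))$. Starting from the roots, halve an interval $I$ whenever $|I|\,\theta(I)>\eta$. Intervals of length $\eta$ are never halved, because $\theta\le1$. Let $I_1,\dots,I_N$ be the final intervals in order, and round $f$ at their endpoints to obtain the chain.

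*Property (i).* On $I_k$, the function $f$ differs from its chord by $O(|I_k|\theta(I_k))=O(\eta)$. Rounding moves the chord by $O(\eta)$ and changes its slope by $O(1)$.

*Properties (ii) and (iii).* Let the $k$th chord have length $l_k\ge|I_k|$ and unit direction $v_k$. Let $\xi_0,\dots,\xi_N$ be the rounding displacements, each of norm $O(\eta)$. From $\sqrt A\le(A+l_k^2)/(2l_k)$, the $k$th link has length at most
$$l_k+\langle v_k,\xi_k-\xi_{k-1}\rangle+\frac{\|\xi_k-\xi_{k-1}\|^2}{2l_k}.$$
The slopes of the chords are averages of $f'$ over consecutive intervals, so their variation is at most that of $f'$. Hence $\sum_k\|v_{k+1}-v_k\|=O(\theta)$. Summation by parts now bounds the length of the chain by
$$\|Q\|+\|\xi_0\|+\|\xi_N\|+O(\eta\theta)+O\Big(\sum_k\eta^2/|I_k|\Big).\tag{3}$$

To bound the last sum, note that every halved interval $J$ contains a minimal halved interval $J'$. For a given $J'$,
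$$\sum_{J\supseteq J'}\frac1{|J|}\le\frac2{|J'|}<\frac{2\theta(J')}{\eta}.$$
The minimal halved intervals have disjoint interiors, so the sum of $1/|J|$ over all halved intervals is at most $2\theta/\eta$. Each final interval that is not a root is one of the two halves of some $J$. These intervals therefore contribute at most $8\eta\theta$ to $\sum_k\eta^2/|I_k|$.

Roots of level below $M'$ contribute at most $4\eta$, and roots of level $M'$ contribute at most $\|Q\|/M'^2$. With (3), this proves (ii).

In (iii) we have $\xi_0=\xi_N=0$, and all roots have level $M'$. If $M'=n$ there is a single root. Either it is halved and contributes nothing, or the chain is the segment between the ends of $Q$. ∎

We can now construct the shadow. Take $P$ and $\theta$ from Lemma 5. We will find a polygon $\hat P$ from $x^s$ to $x^g$, with interior vertices in the layers of Definition 3, such that
$$\|\hat P\|\le\|P\|+O(h\theta+\|P\|/M^2).\tag{4}$$
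Its vertices will be matched, in order, to points of $P$, with the ends matched to the ends. Each vertex will be within $O(h)$ of its match, and consecutive matches will be $O(h)$ apart along $P$. None of the implied constants depends on $c$. Put $\theta_0=1/(2\sqrt d)$.

*Case 1: $\theta>\theta_0$.* Walk along $P$ and add up the angles. Whenever the sum exceeds $\theta_0$, cut $P$ at the current vertex and reset the sum. This gives at most $1+\theta/\theta_0=O(\theta)$ pieces, each of total curvature at most $\theta_0$.

The first direction of a piece $Q$ has a coordinate of absolute value at least $1/\sqrt d$. Along $Q$, this coordinate of the direction keeps its sign and has absolute value at least $1/(2\sqrt d)$. So $Q$ is a graph over that axis with slope at most $2\sqrt d$. Since $P$ lies in the cube, $\|Q\|\le2\sqrt d$.

Round every cut vertex to $h\mathbb Z^d$, and keep $x^s$ and $x^g$. If a piece has $x$-extent below $2h$, join its two resulting ends directly. Otherwise trim it by $O(h)$ so that its extreme $x$-values are multiples of $h$. Apply Lemma 6 in the corresponding frame of the fixed part, with $M'=\mu$. Join the chain to the two ends by segments of length $O(h)$, and subdivide each link at the points of its layer.

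Since $\mu^{-2}\le h+M^{-2}$ and $\|Q\|=O(1)$, each piece grows by $O(h+\|Q\|/M^2)$. Summing over the pieces gives (4). Match each rounded cut vertex to the original one, and each vertex of a chain to the point of its piece with the same $x$. Lemma 6(i) gives the required properties of the matching.

*Case 2: $\theta\le\theta_0$.* Any two edge directions of $P$ make an angle of at most $\theta$. Unless $P$ is a single point, $x^g-x^s$ is a positive combination of these directions, so it makes an angle of at most $\theta$ with each. In particular $\|P\|\le2L$. If $L\le h$, let $\hat P$ be the segment $x^sx^g$.

Otherwise use the frame of the query part. In it, $P$ is the graph of a function $f$ on $[0,L]$ that vanishes at both ends, with $\|f'\|\le1$ and $\|f\|\le2L\theta$. Let $M'$ be the largest power of two with
$$M'\le\min\{M,n\}\qquad\text{and}\qquad M'^2h\theta\le1.$$
Then $M'=n$, or $M'=M$, or $M'^{-2}<4h\theta$. Since $\|P\|=O(1)$, Lemma 6(iii) gives (4) in each case.

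Rounding to a nearest lattice point at most doubles the norm. Hence $\|\hat f\|\le4L\theta\le4\sqrt d/(hm^2)$ for all $m\le M'$, and every link lies in the region where its layer was retained. Subdivide the links and match the vertices as in Case 1.

*Conclusion.* Let $z_0,\dots,z_\ell$ be the vertices of $\hat P$, and let $0=\tau_0\le\dots\le\tau_\ell=1$ be times at which $P$ visits their matches. For $\tau\in[\tau_k,\tau_{k+1}]$ we have $\|z_k-\sigma(\tau)\|\le\delta/4+O(h)$. Every step has length $O(h)$.

Recall that $h\le c\delta$ and $M^{-2}\le c\varepsilon$. Choose $c$ so small that the last two bounds are at most $\delta/2$, and that the error term in (4) is at most $\delta\theta/16+\varepsilon\|P\|$. Then all $z_k$ lie in the cube, and they form a $\delta$-shadow in the Farey grid. By Lemma 5, its length is at most $\|\sigma\|+\varepsilon\|P\|\le(1+\varepsilon)\|\sigma\|$. This proves Theorem 2. ∎

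## III. Tensor roadmaps with little or no stretch

We now combine the shadows of the individual robots into a path of the tensor roadmap, and then prove lower bounds on the number of samples.

### A. Basics of multi-robot motion planning

There are $R$ identical robots with a common free space $\mathcal C^f$, which is again an arbitrary subset of the cube. A robot at $q$ occupies $q+S$, for a nonempty compact set $S$. Robots at $q_i$ and $q_j$ thus collide exactly when $q_i-q_j\in K:=S-S$. A composite configuration is *free* if all robots are in $\mathcal C^f$ and no two collide.

A solution is a tuple $\Sigma=(\sigma_1,\dots,\sigma_R)$ of trajectories, from the starts $x_i^s$ to the goals $x_i^g$, that is free at all times. Its cost is $\sum_i\|\sigma_i\|$.

### B. Tensor roadmaps

Let $G_i$ be the PRM graph of robot $i$, with samples $\mathcal X_i$ and radius $r_i$. A vertex of the TR consists of one vertex of each $G_i$. Along an edge of the TR, each robot either stays put or traverses an edge of its own graph. The motion follows the straight segment in $\mathbb R^{dR}$, and the edge is kept only if this segment is free. Only the lower bounds use the straight-segment convention, since our upper bound moves one robot at a time.

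### C. Multi-robot clearance and completeness

We use the definitions of [1], and also allow $\varepsilon=0$ and query-aware sets.

**Definition 4 (Clearance).** Let $\vec\delta=(\delta_1,\dots,\delta_R)$. A solution is *$\vec\delta$-clear* if, for all $i$ and $\tau$, the ball $B_{\delta_i}(\sigma_i(\tau))$ lies in $\mathcal C^f$ and misses $\sigma_j(\tau)+K$ for all $j\ne i$. The infimum of the costs of such solutions is $\mathrm{OPT}_{\vec\delta}$.

**Definition 5 (Completeness).** Sample sets and radii are *$(\varepsilon,\vec\delta)$-complete* if, for every problem with a $\vec\delta$-clear solution, the TR contains a solution of cost at most $(1+\varepsilon)\mathrm{OPT}_{\vec\delta}$.

As in [1], the solution in the TR need not be $\vec\delta$-clear itself. We can now state the main result.

**Theorem 7 (Sufficient conditions for MRMP completeness).** Consider any number of translating robots, with $0<\delta_i<1/2$ and $r_i=\delta_i(\varepsilon+1)/(\varepsilon+2)$. Each of the following choices is $(\varepsilon,\vec\delta)$-complete:

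(a) $\mathcal X_i=\mathcal F_{\varepsilon,\delta_i}(x_i^s,x_i^g)$, for $0\le\varepsilon\le1$;

(b) $\mathcal X_i=\mathcal P_{\varepsilon,\delta_i}$, for $0<\varepsilon\le1$;

(c) any finite $\omega'\delta_i$-cover $\mathcal X_i\subset A_{\delta_i}$ of $A_{\delta_i}$, for $\varepsilon>0$.

In fact, for every $\vec\delta$-clear solution $\Sigma$, the TR contains a solution in which each robot $i$ travels at most $(1+\varepsilon)\|\sigma_i\|$.

*Proof.* Fix a $\vec\delta$-clear solution $\Sigma$. We first observe that, for every $\tau$,
$$\|q_i-\sigma_i(\tau)\|\le\delta_i/2\ \text{ for all } i\quad\Longrightarrow\quad(q_1,\dots,q_R)\text{ is free.}\tag{5}$$
Clearly each $q_i$ is in $\mathcal C^f$. Suppose that $q_i-q_j\in K$. Since $K=-K$, we may assume $\delta_i\ge\delta_j$. Then the point $\sigma_j(\tau)+q_i-q_j$ of $\sigma_j(\tau)+K$ is within $(\delta_i+\delta_j)/2\le\delta_i$ of $\sigma_i(\tau)$, which contradicts clearance.

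By Theorem 1 or 2, each $\sigma_i$ has a $\delta_i$-shadow $(z^i_k,\tau^i_k)_{k=0}^{\ell_i}$ of length at most $(1+\varepsilon)\|\sigma_i\|$. Its steps are no longer than $r_i$, so it is a path in $G_i$. We merge these paths by timestamps, following [1]. Sort all steps by their times $\tau_k^i$, breaking ties so that the steps of each robot stay in order, and execute them one at a time.

Consider step $k$ of robot $i$, and put $\tau=\tau^i_k$. The step lies in $B_{\delta_i/2}(\sigma_i(\tau))$. Any other robot $j$ is waiting at some $z^j_{k'}$. If $k'<\ell_j$, then $\tau^j_{k'}\le\tau\le\tau^j_{k'+1}$. If $k'=\ell_j$, then $\tau=1$. In both cases robot $j$ is within $\delta_j/2$ of $\sigma_j(\tau)$. By (5), the step is collision-free.

This gives the required solution. As the TR is finite, it has a cheapest solution, and taking the infimum over $\Sigma$ proves completeness. ∎

The proof uses translation only through (5). The theorem therefore holds for any system with this property, on which the last step of the proof in [1] also relies. Since the bound holds robot by robot, it also covers the maximum of the trajectory lengths.

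### D. Necessary conditions

In this section all $\delta_i$ equal $\delta$. The first bound shows that the portal grid is optimal among fixed sets, up to a factor $2^{O(d)}$. It also shows that no fixed finite sets achieve $\varepsilon=0$, so the dependence on the query in Theorem 7(a) cannot be avoided.

**Theorem 8 (Fixed sets).** Let $0<\varepsilon\le1$ and $\delta\le1/100$. Consider three balls of diameter $7.2\delta$, with $\mathcal C^f=[0,1]^d$. If fixed sets $\mathcal X_1,\mathcal X_2,\mathcal X_3$, with any radii, are $(\varepsilon,\vec\delta)$-complete for these problems, then
$$|\mathcal X_1|+|\mathcal X_2|+|\mathcal X_3|\ge\Big(\frac{\sqrt d}{400\,\delta}\Big)^d\varepsilon^{-(d-1)/2}.$$

*Proof.* We build an instance in which all robots can move along straight lines, but some robot has to visit a sample. We then translate it, as in the volume argument of [2].

In the plane of the first two coordinates, and in units of $\delta$, let
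$$a_1=(-7,0),\qquad a_2=(0,24),\qquad a_3=(7,0),\qquad b=\tfrac38a_2+\tfrac58a_3.$$
Robot $i$ must go from $a_i$ to $a_{i+1}$, with indices modulo 3. Move robot 2 to $b$, then robot 1 to $a_2$, then robot 3 to $a_1$, and finally robot 2 to $a_3$.

All altitudes of the triangle are at least $13.44$. The point $b$ is at distance $8.4$ from the line $a_1a_2$ and at distance $9$ from the line $a_1a_3$. The centers therefore stay more than $8.2$ apart. After translation by any $v\in[1/4,3/4]^d$, this is a $\vec\delta$-clear solution of cost $64\delta$, which is the sum of the three start–goal distances.

Suppose that a TR solution uses only the start and goal of each robot. Its first nontrivial edge takes some robot to its goal. That goal is the start of the next robot, which must therefore move as well, and so all three move. Halfway along the edge, robots 1 and 2 are at distance $7\delta$ and collide.

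Hence some robot $i$ visits a sample $x\in\mathcal X_i$. If the cost is at most $64\delta(1+\varepsilon)$, then
$$\|x-x_i^s\|+\|x-x_i^g\|\le\|x_i^s-x_i^g\|+64\varepsilon\delta.$$
This says that $x\in v+E_i$, for an ellipsoid $E_i$ that does not depend on $v$. Its foci are at most $25\delta$ apart, so one semi-axis is at most $45\delta$ and the others are at most $45\delta\sqrt\varepsilon$.

The sets $x-E_i$, over all $i$ and $x\in\mathcal X_i$, thus cover $[1/4,3/4]^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$2^{-d}\le\sum_i|\mathcal X_i|\,(2\pi e/d)^{d/2}(45\delta)^d\varepsilon^{(d-1)/2}.$$
The claim follows from $90\sqrt{2\pi e}<400$. ∎

The second bound applies even when the samples may depend on everything except the free space.

**Theorem 9 (Query-aware sets).** For every $\delta$ that is small enough in terms of $d$, there is a shape $S$, with starts and goals for two robots, for which the following holds. Let $0\le\varepsilon\le1$. If $\mathcal X_1,\mathcal X_2$, with any radii, are $(\varepsilon,\vec\delta)$-complete over all free spaces for this shape and query, then
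$$|\mathcal X_1|=\Omega\big(\delta^{-d}(\varepsilon+\delta)^{-(d-1)/4}\big).$$

*Proof.* We send robot 1 through a random corridor and use robot 2 to keep its edges short. Many of these edges must be nearly parallel to the corridor, and we count the pairs of samples that can provide them.

*The instances.* Put $b=1/200$, $o=(\frac34,\frac12,\dots,\frac12)$ and $o'=(\frac14,\frac12,\dots,\frac12)$, and let $e_2$ be the second coordinate vector. Choose $\alpha,\beta$ independently and uniformly from the ball of radius $b$ about the origin of $\mathbb R^{d-1}$. Let $f$ be the piecewise-linear function with values $0,\alpha,\beta,0$ at $0,b,2b,3b$. It is 2-Lipschitz, and we denote its first component by $f_1$.

Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $\varphi(0)=0$ and with slopes alternating between $2$ and $4$ on intervals of length $12\delta$. For $0\le x\le3b$, the reference positions of the robots are
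$$o+(x,f(x))\qquad\text{and}\qquad o'+(f_1(x)-\varphi(x))e_2.$$
Robot 2 moves monotonically along a segment. The starts and goals do not depend on $\alpha,\beta$, and the cost is less than $1$. Let $\mathcal C^f$ be the union of the closed $\delta$-neighborhoods of the two routes. These neighborhoods are disjoint.

The shape consists of a peg and a slotted ball. With $w=o-o'$, put
$$W=\{p\in B_{1/10}(0):|p_2-\varphi(p_1)|\ge6\delta\},\qquad S=\{0\}\cup(w+W).$$
Since $\|w\|=1/2$, we have $K\cap B_{1/10}(w)=w+W$. When the robots are at $q_1,q_2$ in their corridors, the vector $p=q_1-q_2-w$ has norm at most $17b<1/10-\delta$. They therefore collide exactly when $|p_2-\varphi(p_1)|\ge6\delta$.

Along the reference motion $p_2-\varphi(p_1)=0$, and a displacement by at most $\delta$ changes this quantity by at most $5\delta$. The reference motion is thus $\vec\delta$-clear.

*Edges are short.* Along a TR edge, $p$ traces a segment inside the slot. Suppose that $p_1$ changes by at least $36\delta$. Then its range contains three consecutive breakpoints of $\varphi$. At these points the second difference of $\varphi$ is $\pm24\delta$, while that of the affine function $p_2$ is zero. This is impossible when $|p_2-\varphi(p_1)|<6\delta$.

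The first coordinate of robot 2 changes by at most $2\delta$, so that of robot 1 changes by less than $38\delta$. Since $f$ is 2-Lipschitz, every edge used by robot 1 has length at most $100\delta$.

*Many edges are aligned.* Put $\gamma=\sqrt{\varepsilon+\delta}$, and use coordinates $(x,y)$ with origin $o$. Let $\Lambda$ be the directed line from $(b,\alpha)$ to $(2b,\beta)$. Take a TR solution of cost at most $(1+\varepsilon)\mathrm{OPT}_{\vec\delta}$. Robot 2 cannot improve on its straight route, so robot 1 exceeds its reference length by at most $\varepsilon$.

Cut the path of robot 1 where it first reaches $x=b$ and $x=2b$. The cut points are within $3\delta$ of $(b,\alpha)$ and $(2b,\beta)$. Each outer portion is therefore at most $3\delta$ shorter than its reference segment. It follows that the length of the middle portion exceeds its displacement along $\Lambda$ by at most $\varepsilon+12\delta$.

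This excess is the integral of $1-\cos\phi$ along the portion, where $\phi$ is the angle with $\Lambda$. Call an edge *aligned* if $\phi\le C\gamma$. For a large enough constant $C$, the other edges account for length at most $b/2$ of the middle portion. The $x$-projections of its aligned edges thus cover a subset of $[b,2b]$ of measure at least $b/2$. For small $\delta$, the endpoints of these edges are neither the start nor the goal. They lie in $\mathcal X_1$, within $O(\delta)$ of $\Lambda$.

*Counting.* For each fixed $x$, the map from $(\alpha,\beta)$ to the height of $\Lambda$ at $x$ and its slope is linear, with determinant $b^{-(d-1)}$. The height and slope thus have bounded joint density, and the slope has norm at most 2. So $\Lambda$ passes within $O(\delta)$ of a given point with probability $O(\delta^{d-1})$. The probability that it does so and is also within angle $C\gamma$ of a given direction is $O(\delta^{d-1}\gamma^{d-1})$.

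Let $N=|\mathcal X_1|$ and $\nu>0$. Partition space into cubical cells of side $100\delta$. Call a cell *crowded* if the block of $3^d$ cells around it holds more than $\nu$ samples. There are at most $3^dN/\nu$ crowded cells, and the edges leaving any one of them project into an interval of length $300\delta$. The other cells are the origin of at most $N\nu$ ordered pairs of samples at distance at most $100\delta$.

Taking expectations of the covered measure gives
$$\frac b2\le O\Big(\frac N\nu\,\delta^d+N\nu\,\delta^d\gamma^{d-1}\Big).$$
The choice $\nu=\gamma^{-(d-1)/2}$ yields $N=\Omega(\delta^{-d}\gamma^{-(d-1)/2})$. ∎

Robot 2 and the special shape serve only to shorten the edges. If the radius is at most $100\delta$, as it is in [1, 2, 3], the same bound holds for a single robot.

### E. Comparison with previous work

The main theorem of [1] uses the radii of Theorem 7 and a staggered grid with covering radius $\omega\delta_i$, where $\omega=\varepsilon/(2(\varepsilon+2))$. We have $\omega'>\omega$ for every $\varepsilon>0$, because $\varepsilon(\varepsilon+3)<(\varepsilon+1)(\varepsilon+2)$ and $2\varepsilon+3<2(\varepsilon+2)$.

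A cover remains a cover when its points are projected onto $A_\delta$. Theorem 7(c) therefore allows a coarser staggered grid, or a coarser lattice from [3], at every stretch. For example, with $\delta=0.1$ and $\varepsilon=0.25$, the size formula of [1] drops from $10{,}513$ to $1{,}985$ samples for $d=2$. For $d=3$ it drops from $1{,}433{,}969$ to $105{,}525$.

In the plane, the dependence on the stretch improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for covers, to $\varepsilon^{-1/2}$ for the portal grid, and to $(\varepsilon+\delta)^{-1/4}$ for the Farey grid. With order $\delta^{-9/4}$ samples, the analysis of [1] guarantees a stretch of $1+O(\delta^{1/8})$, whereas the Farey grid guarantees a stretch of $1$. Any planner that returns a cheapest path of the TR inherits these guarantees.

## IV. Discussion and future work

We showed that finitely many query-aware samples make the tensor roadmap of translating robots as good as the best solution of a prescribed clearance. We also determined the worst-case number of samples for fixed sets in every dimension, and for query-aware sets in the plane, up to factors depending on the dimension.

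For query-aware sets, a logarithmic gap remains for $d=3$ and a polynomial gap for $d\ge4$. In our construction both come from the large denominators that occur next to simple fractions in Lemma 4. We do not know whether Theorem 9 holds for a bounded number of convex robots with unrestricted radii.

Finally, we have not optimized the constant in the Farey grid or tested it experimentally. At moderate stretch, the covers of Theorem 7(c) may well be the smallest of our three sample sets.

## References

[1] D. Dayan, K. Solovey, M. Pavone and D. Halperin. Near-optimal multi-robot motion planning with finite sampling. arXiv:2011.08944.

[2] M. Tsao, K. Solovey and M. Pavone. Sample complexity of probabilistic roadmaps via ε-nets. *ICRA*, 2020. arXiv:1909.06363.

[3] I. Panasoff and K. Solovey. Effective sampling for robot motion planning through the lens of lattices. arXiv:2502.04908.

[4] L. Kavraki, P. Švestka, J.-C. Latombe and M. Overmars. Probabilistic roadmaps for path planning in high-dimensional configuration spaces. *IEEE Trans. Robotics and Automation*, 1996.

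[5] R. Shome, K. Solovey, A. Dobson, D. Halperin and K. Bekris. dRRT\*: Scalable and informed asymptotically-optimal multi-robot motion planning. *Autonomous Robots*, 2020.

[6] G. Wagner and H. Choset. Subdimensional expansion for multirobot path planning. *Artificial Intelligence*, 2015.

[7] P. K. Agarwal, D. Halperin, M. Sharir and A. Steiger. Near-optimal min-sum motion planning for two square robots in a polygonal environment. arXiv:2310.20615.

[8] P. K. Agarwal, B. Holmgren and A. Steiger. Near-optimal min-sum motion planning in a planar polygonal environment. arXiv:2510.21639.

[9] E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR*, 2020.

[10] H. Le and S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019. arXiv:1904.12042.

[11] G. Narasimhan and M. Smid. *Geometric Spanner Networks*. Cambridge University Press, 2007.

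[12] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.

[13] D. Donoho and X. Huo. Beamlets and multiscale image analysis. In *Multiscale and Multiresolution Methods*, Springer, 2002.

[14] T. Wolff. Recent work connected with the Kakeya problem. In *Prospects in Mathematics*, AMS, 1999.

[15] D. Kruyswijk and H. G. Meijer. On small denominators and Farey sequences. *Indagationes Mathematicae*, 1977.

[16] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press.
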